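# Minimax rates for the worst labels in long-tailed regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hang, Wen and Lin proved convergence rates for under-bagging nearest neighbors under the balanced least squares loss, which averages the prediction error uniformly over the labels. We determine how far such a guarantee extends to the labels that are predicted worst. We assume that the density of the $d$-dimensional feature given the label is bounded above and below, $\alpha$-Hölder in the feature and $\beta$-Hölder in the label, with $\alpha,\beta\le1$ and a sufficiently large class constant. For every label distribution on $[0,1]$ and every sample size $n\ge2$, we find the minimax excess risk at the worst label up to constants that do not depend on the label distribution. One estimator attains it without knowing that distribution. For label densities bounded above and below, the rate is $(\log n/n)^{\beta/(2\beta+1)}+n^{-2\alpha/(2\alpha+d+\alpha/\beta)}$. For such densities and any fixed $0<\tau<1$, averaging over the worst fraction $\tau$ of the labels gives the optimal exponent $\min\{2\alpha/(2\alpha+d),\beta/(2\beta+1)\}$. In low dimension, the usual regression exponent is therefore lost as soon as any fixed fraction of the easiest labels is left out of the average.

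**Keywords:** long-tailed regression; worst-label risk; conditional value at risk; minimax lower bounds; moment matching

## 1. Introduction

A regressor trained on a skewed label distribution can be accurate on average and poor on rare labels. The usual response is to train and evaluate as if the labels were uniform [2–4], although the choice of evaluation metric remains under discussion [5]. Hang, Wen and Lin [1] analyzed this balanced risk for an under-bagging nearest neighbor regressor, UNNLR. They assume a joint density that is bounded above and below, $\alpha$-Hölder in the feature and $\beta$-Hölder in the label. For $\beta\ge\alpha$, their upper and lower bounds both have exponent $2\alpha/(2\alpha+d)$.

The balanced risk gives all labels equal weight, but it still lets large errors on some labels be offset by small errors on others. We ask what rate is possible under the same assumptions when a regressor is judged by its worst label, or by its worst fraction of labels.

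Two lines of work are closest. The first studies a single target weighting of the labels. It includes [1], kernel regression under target shift [6, 7], and the optimality of under-sampling in nonparametric classification [8]. The second studies the worst of many weightings. Our criterion is the continuous-label version of the label conditional value at risk of Xu et al. [9], which was introduced for finitely many classes. Group robust learning [10, 11] treats finitely many distributions, and Duchi and Namkoong [12] reweight the whole joint distribution. With continuous labels, the worst label is typically never observed, and its risk must be inferred from nearby labels that may themselves be rare. We know of no earlier minimax rate for this problem.

Our contributions are as follows. They hold under Assumption 4.1 below, with a sufficiently large class constant in the lower bounds.

(i) **The worst label.** We determine the minimax excess risk up to constants for every label distribution, including those with vanishing tails or gaps. The rate is read off from the sorted bin masses of label histograms.

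(ii) **The worst fraction of labels.** For label densities bounded above and below, we determine the rate up to logarithms for each fixed fraction $\tau\in(0,1)$. The exponent $2\alpha/(2\alpha+d)$ survives exactly when $d\ge2\alpha+2\alpha/\beta$. If $\beta\ge\alpha/d$, our bounds hold uniformly over all $\tau\in[0,1]$.

(iii) **A common hard example.** All our lower bounds come from small perturbations of one conditional density, for which the balanced Bayes function has exactly the same risk at every label.

This example adapts the constant-risk binomial estimator of Hodges and Lehmann [13]. We also use the moment matching method of [14, 15] and an information bound in the style of Russo and Zou [16]. The doubling sample sizes in our estimator are a familiar device in strongly convex optimization [17].

## 2. Preliminaries

### 2.1. Notations

Features lie in $\mathcal X=[0,1]^d$ and labels in $[0,1]$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathcal X,dx)$ and $|S|$ for Lebesgue measure. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $d$ and on the parameters $\alpha,\beta,A$ of Assumption 4.1.

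### 2.2. Long-tailed regression problem

We observe $n\ge2$ independent pairs $(X_i,Y_i)$. The label has distribution $\mu$, and given $Y=y$ the feature has density $q(\cdot\mid y)$. The risk of $f$ at the label $y$ is
$$R_y(f)=\int_{\mathcal X}(f(x)-y)^2q(x\mid y)\,dx .$$
We write $R(f)$ for the curve $y\mapsto R_y(f)$. The balanced risk of [1] is $\int_0^1R_y(f)\,dy$.

### 2.3. Loss at the worst labels

For $0<\tau\le1$, let $\Pi_\tau$ be the set of probability measures on $[0,1]$ with density at most $1/\tau$. Let $\Pi_0$ be the set of all probability measures on $[0,1]$. Put
$$\Lambda_\tau(u)=\sup_{\pi\in\Pi_\tau}\int u\,d\pi,\qquad W_\tau(f)=\Lambda_\tau(R(f)),\qquad \mathcal E_\tau(f)=W_\tau(f)-\inf_{f'}W_\tau(f').$$
For $\tau>0$, $\Lambda_\tau(u)$ is the largest average of $u$ over a set of measure $\tau$. Thus $W_1$ is the balanced risk and $W_0$ is the risk at the worst label.

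A density $w\le1/\tau$ satisfies $(w-1)_+\le(1-\tau)w$. Hence, for bounded $u,v$,
$$\Big|\Lambda_\tau(u+v)-\Lambda_\tau(u)-\int_0^1v\Big|\le2(1-\tau)\|v\|_\infty .\tag{2.1}$$
This also holds, trivially, for $\tau=0$.

## 3. Methodology

The estimator uses two label histograms. One estimates how the risk curve changes when the regressor changes. The other measures the risk curve of the current regressor.

### 3.1. Two label resolutions

Let $\nu$ be a finite measure on $[0,1]$ of mass at least one. Partition $[0,1]$ into $m$ equal bins, and sort their masses as $\nu^m_{(1)}\le\dots\le\nu^m_{(m)}$. With $m$ ranging over $1,2,4,\dots$, define
$$
\begin{aligned}
M_1(\nu)&=\max\{m:\ \nu^m_{(j)}\ge m^{2\beta}\log(1+j)\ \text{ for all }j\le m\},\\
M_2(\nu)&=\max\{m:\ \nu^m_{(1)}\ge m^{\beta(2+d/\alpha)}\}.
\end{aligned}\tag{3.1}
$$
Both sets are finite and contain $m=1$.

### 3.2. Risk curve correction

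Split the sample into halves $D'$ and $D''$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\nu'$ and $\nu''$ be the counting measures of their labels.

**Algorithm 1.** The inputs are $\tau,\alpha,\beta$ and an integer $m_2$, whose default value is $M_2(\nu')$.

1. Divide the labels into $m_2$ equal bins and $\mathcal X$ into $K=\lceil m_2^{\beta/\alpha}\rceil^d$ equal cubes. Let $\widehat q(\cdot\mid y)$ be the histogram density of the features in $D'$ whose labels share a bin with $y$. Use the constant $1$ for an empty bin. Define $\widehat R_y(f)$ by replacing $q$ with $\widehat q$ in $R_y(f)$.
2. Put $m_1=M_1(\nu'')$ and $B=\lceil\log_2n\rceil$. Divide $D''$ into $m_1$ equal label bins. From a bin with $N$ observations, assign $\lfloor2^{-(B-b+1)}N\rfloor$ to round $b$, for $b=1,\dots,B$. Make these assignments disjointly and in index order.
3. Start from $f_0\equiv1/2$. In round $b$, let $\widehat r_b(y)$ be the mean of $(f_{b-1}(X_i)-Y_i)^2$ over that round's observations in the bin of $y$, or zero if there are none. Let $f_b$ be the minimizer of least norm of
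$$S_b(f)=\Lambda_\tau\big(\widehat r_b+\widehat R(f)-\widehat R(f_{b-1})\big)\tag{3.2}$$
among $[0,1]$-valued functions that are constant on the cubes.
4. Output $f_B$.

Each round is a convex problem in $K$ variables. By Jensen's inequality, averaging $f$ over the cubes does not increase any $\widehat R_y(f)$. So $f_b$ also minimizes $S_b$ among all measurable $[0,1]$-valued functions.

## 4. Theoretical results

**Assumption 4.1.** Let $\alpha,\beta\in(0,1]$ and $A>1$. The conditional density belongs to the class $\mathcal Q$ defined by
$$A^{-1}\le q\le A,\qquad |q(x\mid y)-q(x'\mid y')|\le A\big(\|x-x'\|^\alpha+|y-y'|^\beta\big).$$

On the unit cube, Assumption 4.2 of [1] implies this assumption for some $A$. It also implies that $\mu$ has a density bounded above and below. Conversely, any $q\in\mathcal Q$ with uniform labels satisfies the assumption of [1], so our lower bounds apply to that model.

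Define
$$\mathcal M_n(\tau,\mu)=\inf_{\widehat f}\sup_{q\in\mathcal Q}\mathbb E\,\mathcal E_\tau(\widehat f),$$
where the estimator may depend on $\mu$. The lower bounds require $A\ge A_0$, for a constant $A_0$ depending only on $d$.

### 4.1. Convergence rates for the worst label

**Theorem 4.2.** *Let Assumption 4.1 hold. For every label distribution $\mu$ and every $n\ge2$, Algorithm 1 with $\tau=0$ and the default $m_2$ satisfies*
$$\mathbb E\,\mathcal E_0(f_B)\lesssim M_1(n\mu)^{-\beta}+M_2(n\mu)^{-2\beta}.$$

No estimator improves on this bound, for any label distribution.

**Theorem 4.3.** *Let $A\ge A_0$. For every label distribution $\mu$ and every $n\ge2$,*
$$\mathcal M_n(0,\mu)\gtrsim M_1(n\mu)^{-\beta}+M_2(n\mu)^{-2\beta}.$$

The first term is the cost of finding which labels are worst. Errors in the risk curve enter this term without being squared. The second term is the cost of learning the feature distribution near the rarest label.

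**Corollary 4.4.** *Let $A\ge A_0$, and let $\mu$ have a density between $A^{-1}$ and $A$. Then*
$$\mathcal M_n(0,\mu)\asymp\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)}+n^{-2\alpha/(2\alpha+d+\alpha/\beta)}.$$

In particular, the exponent $2\alpha/(2\alpha+d)$ is never attainable at the worst label.

### 4.2. Convergence rates for the worst fraction of labels

For real $n\ge1$, put
$$\delta_n=n^{-\beta/(2\beta+1)},\qquad H_n=n^{-\alpha/(\alpha+\beta(2\alpha+d))},\qquad \varepsilon_n(\tau)=\big(n\max\{\tau,H_n\}\big)^{-2\alpha/(2\alpha+d)}.$$
Note that $\varepsilon_n(\tau)=H_n^{2\beta}=n^{-2\alpha/(2\alpha+d+\alpha/\beta)}$ when $\tau\le H_n$.

**Theorem 4.5.** *Let $A\ge A_0$, and let $\mu$ have a density between $A^{-1}$ and $A$. Let $\tau\in[0,1]$, and suppose that $\beta\ge\alpha/d$ or that $1-\tau\ge\delta_n\log^2n$. For $n\ge n_0(d,\alpha,\beta,A)$ and $n'=n/\log n$,*
$$\frac{(1-\tau)\delta_n}{\log n}+\varepsilon_n(\tau)\ \lesssim\ \mathcal M_n(\tau,\mu)\ \lesssim\ \Psi:=(1-\tau)\delta_{n'}+\varepsilon_{n'}(\tau).$$
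*Algorithm 1 with $m_2=\lceil\Psi^{-1/(2\beta)}\rceil$ attains the upper bound.*

For $\tau=1$ and $\beta\ge\alpha$, these are the rates of [1]. For every fixed $\tau\in(0,1)$, the optimal exponent is instead
$$\min\Big\{\frac{2\alpha}{2\alpha+d},\ \frac{\beta}{2\beta+1}\Big\}.$$
It equals $2\alpha/(2\alpha+d)$ if and only if $d\ge2\alpha+2\alpha/\beta$. For example, take $\alpha=\beta=d=1$. The exponent is $2/3$ for the average over all labels and $1/3$ for the average over the worst 99% of labels.

## 5. Examples

**A vanishing tail.** Let $A\ge A_0$, and let $\mu$ have density $(1+\theta)(1-y)^\theta$ with $\theta>0$. Then $\mu^m_{(j)}\asymp j^\theta m^{-1-\theta}$. Since $j^\theta\gtrsim\log(1+j)$, Theorems 4.2 and 4.3 give
$$\mathcal M_n(0,\mu)\asymp n^{-\beta/(2\beta+1+\theta)}+n^{-2\alpha/(2\alpha+d+(1+\theta)\alpha/\beta)},$$
with constants that also depend on $\theta$. The logarithm disappears because only a few bins are comparable to the rarest one.

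**Balancing alone is not enough.** Take uniform labels, $z=2y-1$, $\phi(x)=x_1-1/2$ and $q=1+z\phi$. For $g_s=(1+s\phi)/2$ with $0\le s\le1$, direct integration gives
$$4R_y(g_s)=s^2/12+z^2(1-s/6).$$
Put $s_\tau=\Lambda_\tau(z^2)=1-\tau+\tau^2/3$. Then $W_\tau(g_s)$ equals $(s-s_\tau)^2/48$ plus a term that does not depend on $s$. The balanced Bayes function is $g_{1/3}$, and $s_\tau-1/3=(1-\tau)(2-\tau)/3$. Therefore
$$\mathcal E_\tau(g_{1/3})\ge(1-\tau)^2/432.$$
An estimator that is consistent for the balanced risk converges to $g_{1/3}$ in $L^2$. It is thus inconsistent for $W_\tau$, for every fixed $\tau<1$. A sharper analysis of UNNLR could therefore not give our upper bounds.

## 6. Conclusions

Under Assumption 4.1 with a large class constant, two label resolutions determine the minimax excess risk at the worst label, for every label distribution. For label densities bounded above and below, the usual regression exponent extends to the worst fixed fraction of labels exactly when $d\ge2\alpha+2\alpha/\beta$, and it never extends to the worst label. We have not determined the exact logarithmic factors in Theorem 4.5, and our estimator uses the values of $\alpha$ and $\beta$.

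# Appendices

## A. Error analysis

Assumption 4.1 is in force throughout.

### A.1. Error analysis for Algorithm 1

Define the validation error and the density error by
$$\Delta_b=\sup_y|\widehat r_b(y)-R_y(f_{b-1})|,\qquad \eta=\sup_{\pi\in\Pi_\tau}\max_{i\in\{0,1\}}\Big\|\int y^i(\widehat q-q)(\cdot\mid y)\,d\pi(y)\Big\|_2 .$$
The purpose of the corrections in (3.2) is to make $\eta$ enter only through its square.

**Proposition A.1.** *For every sample,*
$$\mathcal E_\tau(f_B)\le\frac1n+6(1-\tau)\sum_{b=1}^B2^{-(B-b)}\Delta_b+288A\eta^2.$$

Write $\mathbb E_Y$ for expectation conditional on all labels.

**Proposition A.2.** *We have $\mathbb E_Y\Delta_b\lesssim2^{(B-b)/2}m_1^{-\beta}$.*

**Proposition A.3.** *Let $N$ be the smallest count of $D'$ among the $m_2$ bins.*

*(i) If $N\ge m_2^{\beta(2+d/\alpha)}$, then $\mathbb E_Y\eta^2\lesssim m_2^{-2\beta}$.*

*(ii) If $N\ge\log n$ and $K+m_2\le n^2$, then*
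$$\mathbb E_Y\eta^2\lesssim m_2^{-2\beta}+\frac{(K+m_2)\log n}{N\max\{1,m_2\tau\}}.$$

**Lemma A.4.** *We have $\mathbb E M_1(\nu'')^{-\beta}\lesssim M_1(n\mu)^{-\beta}$ and $\mathbb E M_2(\nu')^{-2\beta}\lesssim M_2(n\mu)^{-2\beta}$.*

### A.2. Error analysis for arbitrary estimators

The lower bounds start from the following example.

**Proposition A.5.** *There is a strictly positive Lipschitz conditional density $q_0$, polynomial of degree five in $y$, with $\int q_0(x\mid y)\,dy=1$ for all $x$. Its balanced Bayes function $g(x)=\int yq_0(x\mid y)\,dy$ has the following properties.*

*(i) $R_y(g)=r_0$ for all $y$, where $0<r_0\le1$.*

*(ii) $\int(g-y)q_0(x\mid y)\,dx=-c_1(y-1/2)$ for a constant $c_1\ge2/7$.*

*(iii) There are two disjoint cubes $Q_1,Q_2$ of equal size on each of which $q_0(x\mid y)$ does not depend on $x$. The values of $g$ on them differ.*

In the next three propositions, $A\ge A_0$. The first two perturb the risk curve of $g$.

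**Proposition A.6.** *For every $\mu$ and $n\ge2$, $\mathcal M_n(0,\mu)\gtrsim M_1(n\mu)^{-\beta}$.*

**Proposition A.7.** *If $\mu$ has density at most $A$ and $n\ge n_0$, then for all $\tau\in[0,1]$,*
$$\mathcal M_n(\tau,\mu)\ge c(1-\tau)\delta_n/\log n-C\delta_n^2.$$

The third makes some labels slightly harder. It also hides a pattern in the features, which an oracle could use to remove this handicap.

**Proposition A.8.** *There is a constant $a_0>0$ with the following property. Let $0<a\le a_0$, and let $\omega:[0,1]\to[0,1]$ satisfy*
$$a|\omega(y)-\omega(y')|\le|y-y'|^\beta,\qquad n\mu(\omega>0)\le a_0a^{-2-d/\alpha}.$$
*Suppose that either $\omega\equiv1$, or $\tau\le1/2$ and $\Lambda_\tau(\omega)=1$. Then $\mathcal M_n(\tau,\mu)\gtrsim a^2$.*

## B. Proofs

Besides the inequalities of Hoeffding and Chernoff, we use two concentration results. In both, $C$ is universal and $x>0$.

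**Lemma B.1** (Talagrand's inequality [18]). *Let $\zeta_i$ be independent centered Euclidean vectors with $\|\zeta_i\|\le L$. Put $Z=\|\sum_i\zeta_i\|$ and $V=\sup_{\|u\|\le1}\sum_i\mathbb E\langle u,\zeta_i\rangle^2$. Then*
$$\mathrm P\big(Z>2\mathbb EZ+C(\sqrt{Vx}+Lx)\big)\le e^{-x}.$$

**Lemma B.2** (Matrix Bernstein inequality [19]). *Let $\zeta_i$ be independent centered $m\times K$ matrices of operator norm at most $L$. Put $V=\max\{\|\sum_i\mathbb E\zeta_i\zeta_i^\top\|,\|\sum_i\mathbb E\zeta_i^\top\zeta_i\|\}$. Then*
$$\mathrm P\Big(\Big\|\sum_i\zeta_i\Big\|>C(\sqrt{Vx}+Lx)\Big)\le(m+K)e^{-x}.$$

### B.1. Proofs related to Section A.1

*Proof of Proposition A.1.* For every $y$,
$$R_y\Big(\frac{f+f'}2\Big)\le\frac{R_y(f)+R_y(f')}2-\frac{\|f-f'\|_2^2}{4A}.$$
Applying $\Lambda_\tau$ gives
$$\|f-f'\|_2^2\le2A\big(\mathcal E_\tau(f)+\mathcal E_\tau(f')\big).\tag{B.1}$$
Minimizing sequences are therefore Cauchy. Clipping to $[0,1]$ increases no $R_y$, so $W_\tau$ has a $[0,1]$-valued minimizer $f^*$.

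Let $f,f'$ be $[0,1]$-valued. Since $(f-y)^2-(f'-y)^2=(f-f')(f+f'-2y)$, every $\pi\in\Pi_\tau$ satisfies
$$\Big|\int\big[(\widehat R-R)(f)-(\widehat R-R)(f')\big]d\pi\Big|\le4\eta\|f-f'\|_2 .$$
Together with (2.1), this shows that
$$|S_b(f)-W_\tau(f)-\gamma_b|\le2(1-\tau)\Delta_b+4\eta\|f-f_{b-1}\|_2,$$
where $\gamma_b=\int_0^1(\widehat r_b-R(f_{b-1}))$ does not depend on $f$.

Put $E_b=\mathcal E_\tau(f_b)$. From $S_b(f_b)\le S_b(f^*)$ and (B.1),
$$
\begin{aligned}
E_b&\le4(1-\tau)\Delta_b+8\eta\sqrt{2A(E_b+E_{b-1})}\\
&\le4(1-\tau)\Delta_b+\tfrac13(E_b+E_{b-1})+96A\eta^2 .
\end{aligned}
$$
Thus $E_b\le E_{b-1}/2+6(1-\tau)\Delta_b+144A\eta^2$. Iterate, using $E_0\le1$ and $2^{-B}\le1/n$. ∎

*Proof of Proposition A.2.* Condition on the labels, on $D'$ and on the earlier rounds. Then $f_{b-1}$ is fixed, and the features of round $b$ are independent. Also,
$$|R_y(f_{b-1})-R_{y'}(f_{b-1})|\le(A+2)|y-y'|^\beta,$$
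so the bias within a nonempty bin is $O(m_1^{-\beta})$.

Put $k=B-b+1$. The $j$-th smallest bin count $N_j$ of $D''$ is at least $m_1^{2\beta}\log(1+j)$. If this bin gives round $b$ no observations, then $2^k>N_j$. Its error is then at most $1\le2\cdot2^{k/2}m_1^{-\beta}$.

Otherwise the bin gives at least $2^{-k-1}N_j$ observations. By Hoeffding's inequality, their mean deviates from its expectation by more than $x2^{k/2}m_1^{-\beta}$ with probability at most $2(1+j)^{-x^2}$. Summing over $j$ and integrating over $x\ge2$ proves the claim. ∎

*Proof of Proposition A.3.* Condition on the labels. Assumption 4.1 gives $\|\mathbb E_Y\widehat q-q\|_\infty\lesssim m_2^{-\beta}$.

Let $\varphi(x)\in\mathbb R^K$ be the vector of cube indicators multiplied by $\sqrt K$. Its coordinates are orthonormal in $L^2$. Moreover, $\|\varphi(x)\|=\sqrt K$ and $\mathbb E_Y\varphi(X_i)\varphi(X_i)^\top\preceq AI$. In bin $l$, with count $N_l$, the centered histogram has coefficient vector
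$$Z_l=\frac1{N_l}\sum_{i\text{ in bin }l}\big(\varphi(X_i)-\mathbb E_Y\varphi(X_i)\big).$$
Hence
$$\eta\le Cm_2^{-\beta}+\sup_w\Big\|\sum_lw_lZ_l\Big\|,$$
where $w_l\ge0$, $\sum_lw_l\le1$ and $w_l\le1/\max\{1,m_2\tau\}$.

For (i), the supremum is at most $\max_l\|Z_l\|$. Apply Lemma B.1 with $\mathbb E_Y\|Z_l\|\le\sqrt{K/N}$, $V\le A/N$ and $L\le2\sqrt K/N$. A union bound gives
$$\mathbb E_Y\max_l\|Z_l\|^2\lesssim\frac{K+\log(2m_2)}N+\frac{K\log^2(2m_2)}{N^2}.$$
This is $O(m_2^{-2\beta})$, because $K\asymp m_2^{\beta d/\alpha}$ and $N\ge m_2^{2\beta+\beta d/\alpha}$.

For (ii), let $Z$ be the matrix with rows $Z_l$. It is a sum of independent centered matrices, one for each observation, with $L\le2\sqrt K/N$ and $V\le\max\{K,Am_2\}/N$. Lemma B.2 and $N\ge\log n$ give $\mathbb E_Y\|Z\|^2\lesssim(K+m_2)\log n/N$. Finally, $\sum_lw_l^2\le1/\max\{1,m_2\tau\}$. ∎

*Proof of Lemma A.4.* Let $M=M_i(n\mu)$ with $i\in\{1,2\}$, and let $k$ be the least integer with $2^{2\beta k}\ge6$. If $M<2^k$, there is nothing to prove. Otherwise put $m=M/2^k$.

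Merging bins cannot decrease the $j$-th smallest mass. So $n\mu/6$ satisfies the $i$-th condition in (3.1) at resolution $m$. Each half of the sample has at least $n/3$ observations. By Chernoff's inequality, its count in a bin $I$ is below $n\mu(I)/6$ with probability at most
$$e^{-n\mu(I)/24}\le e^{-m^{2\beta}/6}.$$
The empirical resolution is therefore at least $m$, except with probability at most $me^{-m^{2\beta}/6}\lesssim m^{-2}$. It is always at least one, and both bounds follow. ∎

### B.2. Proofs related to Section A.2

#### B.2.1. The example and its perturbations

*Proof of Proposition A.5.* Let $T$ be a symmetric trapezoid supported on $[0,1]$ and constant on $[1/3,2/3]$. Put $I_r=\int T^r$. We choose $T$ with height in $(0,1)$ so that
$$49-70I_2+20I_3=0.\tag{B.2}$$
To do so, first take height one and sides steep enough that the left side, whose limit is $-1$, is negative. Then scale the height down. At height zero the left side is $49$, so it vanishes at some intermediate height.

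For $k=0,\dots,5$, put $T_k(x)=T(6x_1-k)$ and $p_k(y)=\binom5ky^k(1-y)^{5-k}$. Define
$$q_0(x\mid y)=1+\sum_{k=0}^5T_k(x)\big(6p_k(y)-1\big).$$
At most one $T_k$ is nonzero at any point, so $1-\max T\le q_0\le6$. Since $\sum_kp_k=1$ and $\int p_k=1/6$, the function $q_0$ integrates to one in each variable.

Put $z=2y-1$ and $s_k=2k-5$. The beta and binomial moments give
$$6\int zp_k\,dy=\frac{s_k}7,\qquad\sum_ks_kp_k=5z,\qquad\sum_ks_k^2p_k=5+20z^2.$$
Thus $G:=2g-1=\sum_ks_kT_k/7$. Using $\sum_ks_k=0$ and $\sum_ks_k^2=70$, we get
$$\int Gq_0\,dx=\frac{5I_2}7z,\qquad\int G^2q_0\,dx=\frac{70(I_2-I_3)}{294}+\frac{I_3}{49}(5+20z^2).$$
So $4R_y(g)=\int(G-z)^2q_0\,dx$ is a constant plus $z^2(49-70I_2+20I_3)/49$. By (B.2), it is constant. It is positive because $g$ is not constant, and (i) follows.

Part (ii) holds with $c_1=1-5I_2/7$. For (iii), take cubes inside the plateaus of $T_0$ and $T_5$. ∎

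The function $g$ is continuous and nonconstant, so $1,g,g^2$ are linearly independent. Let $\chi$ be the element of their span with
$$\int\chi=\int g\chi=0,\qquad\int g^2\chi=1.$$
For a function $\xi$ on $[0,1]$, put
$$q_\xi(x\mid y)=q_0(x\mid y)+\xi(y)\chi(x).$$
If $\|\xi\|_\infty$ is below a small constant and $\xi$ has $\beta$-Hölder constant at most one, then $q_\xi\in\mathcal Q$ for $A\ge A_0$. We use superscripts to indicate the density under which a risk is computed.

Let $\mathcal L$ be the space of polynomials of degree at most six with integral zero on $[0,1]$. For $e\in L^2$, the function
$$L_e(y)=2\int e(g-y)q_0(x\mid y)\,dx$$
belongs to $\mathcal L$, by the definition of $g$. Expanding the square gives
$$R^\xi_y(g+e)=r_0+\xi(y)+L_e(y)+\int e^2q_\xi\,dx+2\xi(y)\int e(g-y)\chi\,dx.\tag{B.3}$$
The last term is at most $\|e\|_2^2/(2A)+C\|\xi\|_\infty^2$ in absolute value. Hence
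$$W^\xi_\tau(g+e)\ge r_0+\Lambda_\tau(\xi+L_e)-C\|\xi\|_\infty^2.\tag{B.4}$$
Put $\ell(y)=y-1/2$. By Proposition A.5(ii), every $s\ell$ equals $L_e$ for a constant $e$ with $|e|\le2|s|$. Therefore
$$\inf W_\tau^\xi\le r_0+\Lambda_\tau(\xi+s\ell)+C(s^2+\|\xi\|_\infty^2).\tag{B.5}$$

Every nonzero $L\in\mathcal L$ has $\Lambda_{1/2}(L)>0$. By compactness, there is $c_*\in(0,1]$ such that
$$\Lambda_t(L)\ge\Lambda_{1/2}(L)\ge c_*\|L\|_\infty\qquad(L\in\mathcal L,\ 0\le t\le1/2).\tag{B.6}$$

We use the following form of Le Cam's method.

**Lemma B.3.** *Suppose two priors on $\mathcal Q$ give sample distributions at total variation distance at most $1/2$. Let $\mathcal G_0$ and $\mathcal G_1$ have probability at least $0.9$ under the respective priors. If $\mathcal E_\tau^q(f)+\mathcal E_\tau^{q'}(f)\ge u$ for all $f$, $q\in\mathcal G_0$ and $q'\in\mathcal G_1$, then $\mathcal M_n(\tau,\mu)\ge0.15u$.*

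*Proof.* Couple the two experiments so that their samples agree with probability at least $1/2$. With probability at least $0.3$, the samples agree and both densities lie in the given sets. The two Bayes risks thus sum to at least $0.3u$. ∎

#### B.2.2. Finding the worst labels

*Proof of Proposition A.6.* Put $m=2M_1(n\mu)$. By maximality, there is $j$ such that each of the $j$ lightest bins $I$ satisfies $n\mu(I)<m^{2\beta}\log(1+j)$. Let $y_1,\dots,y_j$ be their midpoints. Let $\omega_i$ be the tent of height one and half-width $\sqrt{r_0}/(2m)$ centered at $y_i$. Put
$$\delta=\iota m^{-\beta},\qquad\xi_i=\delta\omega_i,$$
where $\iota$ is a small constant. Then $q_{\xi_i}\in\mathcal Q$.

We compare $q_0$ with the uniform prior on the $q_{\xi_i}$. The tents are positive on disjoint sets, so the cross terms in the chi-square divergence vanish. The divergence of the mixture from the sample distribution under $q_0$ is thus at most
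$$\frac{\exp(C\iota^2\log(1+j))-1}{j}\le C\iota^2,$$
provided $C\iota^2\le1$. The total variation distance is then at most $1/2$.

Under $q_{\xi_i}$, convexity gives, for $s=\delta/2$,
$$R_y\big((1-s)g+sy_i\big)\le(1-s)(r_0+\xi_i(y))+s(y-y_i)^2.$$
On the support of $\omega_i$, this is at most $r_0+\delta-r_0\delta/4$. Elsewhere it is at most $r_0+\delta/2$. Hence $\inf W_0^{\xi_i}\le r_0+\delta-r_0\delta/4$.

For any $f=g+e$, (B.4) and (B.6) now give
$$\mathcal E_0^{q_0}(f)\ge c_*\|L_e\|_\infty,\qquad\mathcal E_0^{\xi_i}(f)\ge r_0\delta/4-\|L_e\|_\infty-C\delta^2.$$
Add $c_*$ times the second inequality to the first. For small $\iota$, the two excess risks sum to at least $c\delta$. Lemma B.3 completes the proof. ∎

*Proof of Proposition A.7.* We may assume $\tau<1$. Put
$$t=\min\{\tau,1-\tau\},\qquad h=n^{-1/(2\beta+1)},\qquad\delta=\iota h^\beta=\iota\delta_n,$$
with $\iota$ a small constant. We take $n$ large enough that $h\le1/8$.

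*Step 1: a criterion for separation.* Suppose $\|\xi_0\|_\infty,\|\xi_1\|_\infty\le\delta$, $0<v\le\delta$, and
$$\Lambda_t(\xi_0+L)\ge\Lambda_t(\xi_0)+\tfrac{c_*}2\|L\|_\infty\quad(L\in\mathcal L),\tag{B.7}$$
$$\Lambda_t(\xi_1+\tfrac v2\ell)\le\Lambda_t(\xi_1)-v/16.\tag{B.8}$$
Let $(\varsigma,\vartheta)=(1,1)$ if $\tau\le1/2$, and $(\varsigma,\vartheta)=(-1,t/\tau)$ otherwise. In both cases $\vartheta\ge1-\tau$.

For $\tau>1/2$, taking complements gives $\tau\Lambda_\tau(-u)=-\int u+t\Lambda_t(u)$. So in both cases, for $L\in\mathcal L$,
$$\Lambda_\tau(\varsigma\xi+\varsigma L)-\Lambda_\tau(\varsigma\xi)=\vartheta\big[\Lambda_t(\xi+L)-\Lambda_t(\xi)\big].$$
Apply (B.4), and apply (B.5) with $s=0$ and with $s=\varsigma v/2$. For $f=g+e$, this gives
$$
\begin{aligned}
\mathcal E_\tau^{\varsigma\xi_0}(f)&\ge\vartheta\tfrac{c_*}2\|L_e\|_\infty-C\delta^2,\\
\mathcal E_\tau^{\varsigma\xi_1}(f)&\ge\vartheta\big(v/16-\|L_e\|_\infty\big)-C\delta^2.
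\end{aligned}
$$
Consequently,
$$\mathcal E_\tau^{\varsigma\xi_0}(f)+\mathcal E_\tau^{\varsigma\xi_1}(f)\ge c(1-\tau)v-C\delta^2.\tag{B.9}$$

*Step 2: the case $t\le h$.* Take $\xi_0=0$ and $v=\delta$. Let $\xi_1$ equal $\delta$ on $[0,h]$, decrease linearly to zero on $[h,2h]$, and vanish afterwards.

Then (B.7) follows from (B.6). Also $\Lambda_t(\xi_1)=\delta$ and $\max(\xi_1+\delta\ell/2)\le7\delta/8$, which gives (B.8). The chi-square divergence between the two sample distributions is at most $(1+C\delta^2h)^n-1\le1$ for small $\iota$. Apply (B.9) and Lemma B.3.

*Step 3: priors for $t>h$.* Put $\kappa=c_*/8$, $k=\lceil\log n\rceil$ and $u_0=\kappa/(20k)$. Bernstein's inequality for a polynomial $P$ of degree at most $k$ on $[-1,1]$ states that $|P'(u)|\le k\|P\|_\infty/\sqrt{1-u^2}$. Hence
$$|P(u_0)-P(0)|\le2ku_0\|P\|_\infty.$$
By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P(u_0)-P(0)$ is represented by a signed measure $\rho$ on $[-1,1]$ of norm at most $2ku_0$. Its positive and negative parts have the same mass $w\le ku_0$. Write $\mathsf D_u$ for the point mass at $u$. The probability measures
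$$\rho_0=\frac{\mathsf D_0+\rho^+}{1+w},\qquad\rho_1=\frac{\mathsf D_{u_0}+\rho^-}{1+w}$$
have the same moments up to order $k$.

Divide $[0,t]$ into $m=\lfloor t/h\rfloor$ equal intervals. Their length lies in $[h,2h]$. Let $\omega_j$ be the symmetric trapezoid supported on the $j$-th interval that equals one on all but a fraction $\kappa/2$ of it. For $i\in\{0,1\}$, the $i$-th prior uses the density $q_{\varsigma\xi_i}$, where
$$\xi_i=\delta\sum_{j=1}^mU_j\omega_j$$
and the $U_j$ are independent with law $\rho_i$. These densities lie in $\mathcal Q$ for small $\iota$.

Put $v=u_0\delta\asymp\delta_n/\log n$. By Markov's inequality, each of the following events has probability at least $0.9$ under its prior:

- $\xi_0$ vanishes outside a set of measure $\kappa t$;
- $\xi_1=v$ on $[0,t]$, except on a set of measure at most $\kappa t$.

*Step 4: separation on these events.* Given $L\in\mathcal L$, choose a set $S_L$ of measure $t$ attaining $\Lambda_t(L)$. Add $\{\xi_0>0\}$ to it and remove $\{\xi_0<0\}$. Then restore the measure $t$ by a change within $\{\xi_0=0\}$. The resulting set $S$ attains $\Lambda_t(\xi_0)$ and satisfies $|S\triangle S_L|\le2\kappa t$. Therefore
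$$\Lambda_t(\xi_0+L)\ge\Lambda_t(\xi_0)+\Lambda_t(L)-2\kappa\|L\|_\infty,$$
and (B.7) follows from (B.6).

Next, let $S$ attain $\Lambda_t(\xi_1+v\ell/2)$. This function is at least $3v/4$ where $\xi_1=v$, and at most $v/4$ outside $[0,t]$. So if $S\setminus[0,t]$ has positive measure, then $S$ contains almost all of $\{\xi_1=v\}$. In either case $|S\setminus[0,t]|\le\kappa t$. Hence
$$\frac1t\int_S\ell\le-\frac{1-t}2+\kappa\le-\frac18,$$
which gives (B.8).

*Step 5: the distance between the mixtures.* Put
$$\zeta_{ij}=\varsigma\delta\,\omega_j(Y_i)\chi(X_i)/q_0(X_i\mid Y_i).$$
Under $q_0$, these variables are centered and independent over $i$. They satisfy $\mathbb E\zeta_{ij}^2\le C\delta^2h\le1/n$ for small $\iota$.

For the observations in interval $j$, the two mixture likelihood ratios differ by
$$F_j=\int\prod_{i=1}^n(1+u\zeta_{ij})\,d(\rho_1-\rho_0)(u).$$
Expand the product. Terms of degree at most $k$ cancel, and the remaining terms are orthogonal. Thus
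$$\mathbb E_{q_0}F_j^2\le4\sum_{r>k}\binom nrn^{-r}\le\frac8{(k+1)!}.$$
Given the labels, each mixture is a product over the intervals. The total variation distance is therefore at most
$$\frac12\sum_j\mathbb E_{q_0}|F_j|\le n\sqrt{2/(k+1)!},$$
which tends to zero. Lemma B.3 and (B.9) complete the proof. ∎

#### B.2.3. Learning the features at the worst labels

*Proof of Proposition A.8.* The hypothesis on $\omega$ implies
$$\Lambda_\tau(\omega+L)\ge c_*/2\qquad(L\in\mathcal L).\tag{B.10}$$
Indeed, for $\omega\equiv1$ the left side is at least one. In the other case it is at least $\max\{1-\|L\|_\infty,c_*\|L\|_\infty\}$.

Fix a nonzero Lipschitz function $\psi$ supported in the unit cube, with $|\psi|\le1$ and $\int\psi=0$. Divide each of $Q_1,Q_2$ into $J=\lceil a^{-1/\alpha}\rceil^d$ equal cubes $I$, and let $\psi_I$ be $\psi$ rescaled to $I$. For independent uniform signs $\sigma_I$, put $\psi_\sigma=\sum_I\sigma_I\psi_I$. Since $g$ takes different values on $Q_1$ and $Q_2$, there is $c_2\in(0,1]$ such that
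$$\int(g-y)^2\psi_\sigma^2\,dx\ge c_2\qquad\text{for all }y\text{ and }\sigma.$$

Put $\lambda=c_*c_2/(2A)$ and $v=2c_2\lambda a^2$, and define
$$q_\sigma(x\mid y)=q_{v\omega}(x\mid y)+a\,\omega(y)(y-g(x))\psi_\sigma(x).$$
The function $\psi_\sigma$ is orthogonal to every function that is constant on each of $Q_1,Q_2$. In particular, $q_\sigma$ integrates to one. The $\alpha$-Hölder constant of $a\psi_\sigma$ is bounded in terms of $d$. So $q_\sigma\in\mathcal Q$ for $A\ge A_0$ and small $a_0$.

By the same orthogonality,
$$
\begin{aligned}
R_y^\sigma(g+e)={}&r_0+v\omega(y)+L_e(y)+\int e^2q_\sigma\,dx\\
&+2v\omega(y)\int e(g-y)\chi\,dx-2a\omega(y)\int e(g-y)^2\psi_\sigma\,dx.
\end{aligned}\tag{B.11}
$$
First take $e=\lambda a\psi_\sigma$. Then $L_e$ and the integral containing $\chi$ vanish, and the last term is at most $-v\omega(y)$. Therefore
$$\inf W_\tau^\sigma\le r_0+A\lambda^2a^2.\tag{B.12}$$

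Now take any estimator $g+\widehat e$. We may assume that $\widehat e\in L^2$, since otherwise its risk is infinite. For $i=1,2$, put
$$V_i=\|\widehat e\|_2^{-1}\int_{Q_i}\widehat e\,\psi_\sigma\,dx,$$
with $V_i=0$ if $\widehat e=0$. By (B.10), $\Lambda_\tau(v\omega+L_{\widehat e})\ge c_*v/2=2A\lambda^2a^2$. Combining this with (B.11) and (B.12) gives
$$
\begin{aligned}
\mathcal E_\tau^\sigma(g+\widehat e)&\ge A\lambda^2a^2-Cv^2+\frac{\|\widehat e\|_2^2}{2A}-2a\|\widehat e\|_2(|V_1|+|V_2|)\\
&\ge a^2\big(A\lambda^2-Ca^2-4A(V_1^2+V_2^2)\big).
\end{aligned}\tag{B.13}
$$

It remains to show that $V_1$ and $V_2$ are small. We can write $V_i=\sum_{I\subset Q_i}\sigma_Iu_I$, where the $u_I$ depend only on $\widehat e$. By the Cauchy–Schwarz inequality, $\sum_Iu_I^2\le1/J$. If $\sigma$ were independent of the sample, the sub-Gaussian bound for Rademacher sums would give $\mathbb E\exp(JV_i^2/4)\le\sqrt2$.

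Apply the entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$, with $P$ the joint law of $\sigma$ and the sample and $Q$ the product of its marginals. This gives
$$\mathbb EV_i^2\le4(\mathcal I+1)/J,$$
where $\mathcal I$ is the mutual information between $\sigma$ and the sample. Comparing each $q_\sigma$ with $q_{v\omega}$, and bounding relative entropy by chi-square divergence, we get
$$\mathcal I\le Ana^2\mu(\omega>0)\le Aa_0J.$$
Also $1/J\le a\le a_0$, so $\mathbb EV_i^2\le4(A+1)a_0$. For small $a_0$, the expectation of (B.13) is at least $A\lambda^2a^2/2$. ∎

### B.3. Proofs related to Section 4

*Proof of Theorem 4.2.* The default $m_2$ satisfies the hypothesis of Proposition A.3(i). In particular, $1/n\le m_2^{-2\beta}$. Propositions A.1–A.3 give
$$\mathbb E_Y\mathcal E_0(f_B)\lesssim m_1^{-\beta}+m_2^{-2\beta}.$$
Take expectations and apply Lemma A.4. ∎

*Proof of Theorem 4.3.* Proposition A.6 gives the first term. For the second, put $m=2M_2(n\mu)$. By maximality, some bin $I$ has $n\mu(I)<m^{\beta(2+d/\alpha)}$. Let $\omega$ be the symmetric tent of height one on $I$, and put $a=\iota m^{-\beta}$. For a small constant $\iota$, Proposition A.8 applies with $\tau=0$. It gives $\mathcal M_n(0,\mu)\gtrsim m^{-2\beta}$. ∎

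*Proof of Corollary 4.4.* All bin masses are of order $1/m$. Hence $M_1(n\mu)\asymp(n/\log n)^{1/(2\beta+1)}$ and $M_2(n\mu)\asymp n^{1/(1+2\beta+\beta d/\alpha)}$. Apply Theorems 4.2 and 4.3. ∎

*Proof of Theorem 4.5.* *Lower bound.* Put $w=\max\{\tau,H_n\}$ and $a=\iota\varepsilon_n(\tau)^{1/2}$, so that $a\le\iota w^\beta$. If $\tau>1/2$, take $\omega\equiv1$. Otherwise take $\omega(y)=\min\{1,(2-y/w)_+\}$. In both cases,
$$n\mu(\omega>0)\le2Anw=2A\iota^{2+d/\alpha}a^{-2-d/\alpha}.$$
For small $\iota$, Proposition A.8 gives $\mathcal M_n(\tau,\mu)\gtrsim\varepsilon_n(\tau)$.

It remains to remove the term $C\delta_n^2$ from Proposition A.7. If $1-\tau\ge\delta_n\log^2n$, this term is at most half of the positive term for large $n$. If $\beta\ge\alpha/d$, then $\delta_n^2\le\varepsilon_n(\tau)\lesssim\mathcal M_n(\tau,\mu)$, so it can be moved to the left side.

*Upper bound.* Write $\delta=\delta_{n'}$, $H=H_{n'}$ and $\varepsilon=\varepsilon_{n'}(\tau)$. Either hypothesis implies $\delta^2\le\Psi$. Therefore
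$$m_2\lesssim\delta^{-1/\beta}=(n')^{1/(2\beta+1)},\qquad K\asymp\Psi^{-d/(2\alpha)}\le\varepsilon^{-d/(2\alpha)}\le n.$$
By Chernoff's inequality, $N\ge cn/m_2\ge\log n$ except with probability $O(1/n)$. Since $\mathcal E_\tau(f_B)\le1$, the exceptional event contributes $O(1/n)$. Outside it, Proposition A.3(ii) gives
$$\mathbb E_Y\eta^2\lesssim\Psi+\frac{K+m_2}{n'\max\{\tau,1/m_2\}}.$$

If $\tau<H$, then $\Psi\ge\varepsilon=H^{2\beta}$, so $1/m_2\gtrsim H$. Thus $\max\{\tau,1/m_2\}\gtrsim\max\{\tau,H\}$ in all cases. The term containing $K$ is then at most a constant times
$$\frac{\varepsilon^{-d/(2\alpha)}}{n'\max\{\tau,H\}}=\varepsilon.$$

Now consider the term containing $m_2$. If $\tau\ge1/2$, it is at most $2m_2/n'\lesssim\delta^2$. If $\tau<1/2$, then $\Psi\ge\delta/2$, and it is at most $m_2^2/n'\lesssim\delta^{-1/\beta}/n'=\delta^2$. Hence $\mathbb E_Y\eta^2\lesssim\Psi$.

Finally, $M_1(n\mu)^{-\beta}\lesssim\delta$. Propositions A.1 and A.2 and Lemma A.4 give
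$$\mathbb E\,\mathcal E_\tau(f_B)\lesssim\frac1n+(1-\tau)\delta+\Psi\lesssim\Psi.\qquad∎$$
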